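# Sparse Dependence of Well-Conditioned Log-Concave Predictors, with Applications to Trace Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of trace pursuit assumes that the predictors have linear conditional means and, for symmetric links, constant conditional variances. We replace both assumptions by log-concavity, with covariance eigenvalues bounded away from zero and infinity. We prove that every such $p$-dimensional predictor has a sparse dependence graph. Each coordinate has at most $p^\delta$ neighbors, and any bounded number of coordinates is nearly independent, in total variation, of any $p^c$ non-neighbors, where $c>0$ is a small constant.

We apply this to multiple index models with a fixed measurable link and $s$ coefficients of comparable size, where $s$ diverges no faster than a small power of $p$. A polynomial trace test recovers exactly every active set made of bounded, mutually non-adjacent groups, and hence almost every active set. It needs $O(s^k\log p)$ observations, where $k$ is the order of the inverse moments required under normality. For smooth single index links the result extends to almost every active set of size between a power of $\log p$ and $p^{1/2-\delta}$. For almost every active set with $\log^2p\ll s\ll p/\log^3p$, stepwise trace pursuit makes $o(s)$ errors from $O(s\log p)$ observations, provided that the regression is smooth and has evenly spread first order effects. This last result needs no index structure.

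## 1. Introduction

Let $X=(x_1,\ldots,x_p)^T$ be a predictor and $Y$ a response. The goal of model-free variable selection is to find, from $n$ observations, a small set $\mathcal A$ such that

$$Y\perp\!\!\!\perp X_{\mathcal A^c}\mid X_{\mathcal A}. \tag{1.1}$$

No form is specified for the regression, and $p$ may be much larger than $n$. We write $s=|\mathcal A|$.

Yu, Dong and Zhu (2016) introduced trace pursuit for this problem. A variable is added to or deleted from a working set $\mathcal F$ according to the change in the trace of a kernel matrix. The kernel comes from sliced inverse regression (SIR; Li, 1991), sliced average variance estimation (SAVE; Cook and Weisberg, 1991) or directional regression (Li and Wang, 2007). The justification uses the subset linear conditional mean (LCM) assumption,

$$E(x_j\mid X_{\mathcal F})\text{ is linear in }X_{\mathcal F}\quad\text{for all }\mathcal F\text{ and }j\notin\mathcal F. \tag{1.2}$$

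The two kernels that can detect symmetric links also use the subset constant conditional variance (CCV) assumption,

$$\mathrm{Var}(x_j\mid X_{\mathcal F})\text{ is constant}\quad\text{for all }\mathcal F\text{ and }j\notin\mathcal F. \tag{1.3}$$

Their results for diverging $p$ assume normality. Similar conditions appear in Zhong et al. (2012) and Jiang and Liu (2014). Thus the freedom in the regression is paid for by exact identities for the predictors.

Three lines of earlier work are close to ours. The first obtains optimal rates for sparse SIR under linearity or normality (Neykov, Lin and Liu, 2016; Lin, Zhao and Liu, 2019). It does not cover symmetric links.

The second treats every link, but for normal or independent predictors. Damian et al. (2024) and Damian, Lee and Bruna (2025) showed that the order of the informative inverse moments governs the sample size needed by efficient methods. For a sparse single index of order $k$, Chen et al. (2025) obtained upper bounds and statistical query lower bounds of order $s^k$, up to logarithms. Joshi, Misiakiewicz and Srebro (2024) treated fixed $s$ under product distributions.

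The third shows that linearity holds approximately for most directions (Hall and Li, 1993; Steinberger and Leeb, 2018). Likewise, most low dimensional projections of a log-concave vector are nearly normal (Eldan and Klartag, 2008), and so are most sums over subsets of uncorrelated variables (Bobkov, 2004). These results do not describe the joint law of a subvector $X_{\mathcal F}$. Indeed (1.2) can fail for every coordinate pair that matters, however large $p$ is.

We show that coordinate subvectors have a different kind of regularity. Let $X$ be log-concave with a well-conditioned covariance matrix.

1. The dependence in $X$ is described by a sparse graph, up to a small error in total variation (Theorem 2.1). No mixing condition, Markov property or sparsity of the covariance matrix is assumed.
2. If the active set consists of bounded groups with no edges between them, a polynomial trace test selects it exactly, under a signal condition and an approximation condition (Theorem 3.1). The method covers fixed regressions with low order effects (Theorem 3.2). It also covers every fixed measurable link in an index model with many coefficients of comparable size (Theorem 4.1). Here $s$ is at most a small power of $p$.
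3. For smooth single index links and almost every active set, $s$ may be as large as $p^{1/2-\delta}$ (Theorem 4.2).
4. For smooth regressions with evenly spread first order effects and almost every active set, the original stepwise algorithm makes $o(s)$ errors for nearly linear $s$ (Theorem 5.1).

In each result the admissible active sets are determined by the law of $X$. The coefficients may be chosen after the active set, and they are not random.

Section 2 gives the results on the predictors. Section 3 introduces the selection algorithm, and Section 4 applies it to index models. Stepwise trace pursuit is studied in Section 5. Section 6 gives examples that delimit the results, and Section 7 contains some discussions. All proofs are in the Appendix.

## 2. Principle of sparse dependence

### 2.1. Some preliminaries

Let $\Sigma=\mathrm{Var}(X)$, and let $J_1,\ldots,J_H$ partition the sample space of $Y$. Write $R_h=I(Y\in J_h)$, $p_h=E(R_h)$ and $f_h(X_{\mathcal A})=E(R_h\mid X)$, where $f_h$ takes values in $[0,1]$. We use the following conditions.

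- **(C1)** $X$ has mean zero and a log-concave density.
- **(C2)** The eigenvalues of $\Sigma$ lie in $[1/\tau,\tau]$ for a constant $\tau$.
- **(C3)** Relation (1.1) holds, $H$ is fixed, and $p_h\ge1/\tau$ for all $h$.

Condition (C1) includes the uniform distribution on any centered convex body. It also includes all invertible linear images of independent centered exponential, logistic or Laplace variables.

We write $P_{\mathcal S}$ for the law of $X_{\mathcal S}$ and $d_{TV}$ for the total variation distance. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_2$ the $L^2$ norm of a random variable. The constant $C$ may change from line to line. Constants depend only on quantities declared fixed, and never on $n$, $p$, $\mathcal A$ or the law of $X$. All statements are for sufficiently large $p$.

### 2.2. The dependence graph

Suppose that each index $j$ has been assigned a neighborhood $\mathcal N(j)$ containing $j$. We call $\mathcal A$ *$r$-separated* if it can be partitioned into groups $\mathcal A_1,\ldots,\mathcal A_t$ of size at most $r$ such that $\mathcal N(a)\cap\mathcal A\subseteq\mathcal A_i$ for every $a\in\mathcal A_i$. The dependence within a group is unrestricted.

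**Theorem 2.1.** *Assume (C1) and (C2). Fix an integer $K\ge1$ and $0<\delta\le1/2$, and put $c=\delta/(26K^2)$. There are neighborhoods with $|\mathcal N(j)|\le p^\delta$, determined by the law of $X$, that have the following properties.*

1. *If $|\mathcal S|\le K$, $|\mathcal U|\le p^c$, and $\mathcal U\cap\mathcal N(j)=\varnothing$ for all $j\in\mathcal S$, then*
$$d_{TV}(P_{\mathcal S\cup\mathcal U},\,P_{\mathcal S}\otimes P_{\mathcal U})\le p^{-c}.$$
2. *Let $\mathcal A$ be $r$-separated with $s\le p^c$, and let $\mathcal S$ be any set with $|\mathcal S|\le K-r$. Then $\mathcal S\cup\mathcal A$ has a partition into clusters $\mathcal C_0,\ldots,\mathcal C_t$, with $\mathcal C_0\cap\mathcal A=\varnothing$ and $\mathcal C_i\cap\mathcal A=\mathcal A_i$ for $i\ge1$, such that*
$$d_{TV}(P_{\mathcal S\cup\mathcal A},\,P_{\mathcal C_0}\otimes\cdots\otimes P_{\mathcal C_t})\le p^{-c}.$$
3. *Among the sets of size $s$, a fraction at least $1-s^2p^{\delta-1}$ is $1$-separated.*

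Taking $\mathcal S=\varnothing$ shows that almost every coordinate marginal of dimension at most $p^c$ is nearly a product measure. Part 2 says more, since it holds for every small working set $\mathcal S$, including one chosen from the data. Because the distance is total variation, the bounds are preserved when $Y$ is generated from $X_{\mathcal A}$ by any mechanism.

### 2.3. Linearity for large sets

When $s\gg p^{1/2}$, a typical set may contain strongly dependent pairs. A weaker property still holds. For normal predictors, Stein's identity gives $E\{Xf(X_{\mathcal A})\}=\Sigma E\nabla f$, where the gradient is extended by zeros outside $\mathcal A$. This is the property that SIR needs. Let $\xi(\mathcal A)$ be the smallest number such that

$$\big\|E\{Xf(X_{\mathcal A})\}-\Sigma E\nabla f\big\|\le\xi(\mathcal A)\,s\max_{a,b\in\mathcal A}\|\partial_a\partial_bf\|_2 \tag{2.1}$$

for every twice continuously differentiable $f$ with square integrable second derivatives.

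**Theorem 2.2.** *Under (C1) and (C2), the average of $\xi(\mathcal A)$ over all sets of size $s$ is at most*

$$C\log p\,\big\{s^{-1/2}+(s\log p/p)^{1/2}\big\}.$$

The bound tends to zero when $\log^2p\ll s\ll p/\log^3p$. The norm on the left of (2.1) runs over all $p$ predictors, and $f$ need not depend on a small number of indices.

## 3. The max–min trace pursuit algorithm

Fix a degree $d$. Let $\mathcal P_{\mathcal F}$ be the space of polynomials in $X_{\mathcal F}$ of degree at most $d$ in each variable, and let $\Pi_{\mathcal F}$ be the $L^2$ projection onto it. Let $\mathbf M_{\mathcal F}$ be the SIR kernel matrix computed from the nonconstant monomials in $\mathcal P_{\mathcal F}$. The trace difference is

$$\Delta_{j|\mathcal F}^2=\mathrm{tr}(\mathbf M_{\mathcal F\cup j})-\mathrm{tr}(\mathbf M_{\mathcal F})=\sum_{h=1}^Hp_h^{-1}\big\|(\Pi_{\mathcal F\cup j}-\Pi_{\mathcal F})R_h\big\|_2^2. \tag{3.1}$$

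Given an interaction order $m$, a group size $r$ and a threshold $\lambda$, put $K=(m+2)r$. Max–min trace pursuit (MTP) has three steps.

**(a)** *Estimation.* Split the i.i.d. sample into $\lceil8(K+2)\log p\rceil$ blocks of equal size. Estimate each moment in (3.1) by the median of its block means, and substitute to obtain $\hat\Delta_{j|\mathcal F}$. Set $\hat\Delta_{j|\mathcal F}=0$ if the result is undefined.

**(b)** *Testing.* For every $j$, with $\mathcal F$ and $\mathcal G$ ranging over sets that do not contain $j$, compute

$$\hat\Delta_j=\max_{|\mathcal F|<mr}\ \min_{|\mathcal G|\le r}\ \hat\Delta_{j|\mathcal F\cup\mathcal G}.$$

**(c)** *Selection.* Return $\hat{\mathcal A}=\{j:\hat\Delta_j>\lambda\}$.

The maximum looks for variables with which $x_j$ interacts. The minimum looks for variables that explain its effect away. The algorithm performs $O(p^{(m+1)r})$ tests of bounded dimension, whatever the value of $s$. Minimization over small conditioning sets is familiar from Tsamardinos, Brown and Aliferis (2006) and Bühlmann, Kalisch and Maathuis (2010). The splitting of a support into small graph components was used for linear models by Jin, Zhang and Zhang (2014).

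From now on, the neighborhoods and the exponent $c$ are those of Theorem 2.1 for this $K$. Let $\mathcal A$ be $r$-separated, and let $P^\circ=P_{\mathcal A_1}\otimes\cdots\otimes P_{\mathcal A_t}$. For a union $\mathcal D$ of groups put $f_{h,\mathcal D}=E^\circ(f_h\mid X_{\mathcal D})$. With norms taken under $P^\circ$, define

$$\mu=\min_{a\in\mathcal A}\max_{h,\mathcal D}\big\|f_{h,\mathcal D}-E^\circ(f_{h,\mathcal D}\mid X_{\mathcal D\setminus a})\big\|_2,\qquad
\epsilon=\max_{h,\mathcal D}\min_{Q\in\mathcal P_{\mathcal D}}\|f_{h,\mathcal D}-Q\|_2 .$$

In $\mu$, the set $\mathcal D$ contains $a$ and consists of at most $m$ groups. In $\epsilon$, it consists of at most $K$ groups. Thus $\mu$ is the weakest signal, and $\epsilon$ is a low dimensional approximation error. Neither involves the inactive predictors.

**Theorem 3.1.** *Assume (C1)–(C3), and fix $m$, $r$ and $d$. There is a constant $C$ with the following property. If $\mathcal A$ is $r$-separated, $s\le p^c$, and*

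$$C\big\{\epsilon+p^{-c/2}+(\log p/n)^{1/2}\big\}\le\lambda\le\mu/C,$$

*then MTP returns $\mathcal A$ with probability at least $1-1/p$.*

The constant depends on $d$, so Theorem 3.1 alone does not show that increasing $d$ removes the approximation condition. The next theorem shows this for a fixed regression.

**Theorem 3.2.** *Assume (C1)–(C3). Fix $s$, $m$, $\mu_0>0$ and measurable functions $f_h:\mathbb R^s\to[0,1]$, and take $r=1$. There are constants $d$, $\lambda$ and $C$ such that MTP returns $\mathcal A$ with probability at least $1-1/p$ whenever $\mathcal A$ is $1$-separated, $\mu\ge\mu_0$ and $n\ge C\log p$.*

## 4. Index models with arbitrary links

We now let $s\to\infty$ and consider the model of sufficient dimension reduction.

- **(C4)** $f_h(X_{\mathcal A})=g_h(B^TX_{\mathcal A})$, where $q$ and the measurable functions $g_h:\mathbb R^q\to[0,1]$ are fixed and $\mathrm{Var}(B^TX_{\mathcal A})=I_q$. There is no direction along which all the $g_h$ are almost everywhere invariant. The rows of $B$ satisfy $1/L\le s^{1/2}\|b_a\|\le L$ for a fixed $L$.

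The invariance clause only says that $q$ is the structural dimension of the sliced response.

Let $N$ be standard normal in $\mathbb R^q$, and put $\bar g_h(z)=Eg_h(z+N)$. The *order* $k$ of the link is the smallest integer such that, for every $v\ne0$, some $\partial_v\bar g_h$ has a nonzero derivative of order less than $k$ at the origin.

The order is always finite. The directions that fail for a given $k$ form a decreasing sequence of subspaces, which must stabilize. A direction in all of them has $\partial_v\bar g_h\equiv0$ by analyticity. Since Gaussian convolution is injective on bounded functions, (C4) excludes this.

The derivatives of $\bar g_h$ at the origin are the Hermite coefficients of $g_h$. Hence $k=1$ when SIR is exhaustive under normality, and $k\le2$ when SAVE or directional regression is.

**Theorem 4.1.** *Assume (C1)–(C4). Fix $r$, $d\ge k$ and $m\ge\min(k,q)$, and let $s\to\infty$ with $s\le p^{c/(k+1)}$. For every sufficiently small $\theta>0$ there is a constant $C$ with the following property. If $\mathcal A$ is $r$-separated and $n\ge Cs^k\log p$, then MTP with $\lambda=\theta s^{-k/2}$ returns $\mathcal A$ with probability at least $1-1/p$.*

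The link may be discontinuous or symmetric. It may also be a pure interaction such as $\mathrm{sgn}(z_1z_2z_3)$, which SIR, SAVE and directional regression all miss under normality.

For one smooth index, much larger active sets are allowed, and the threshold can be chosen without knowing $s$.

**Theorem 4.2.** *Assume (C1) and (C2). Fix $k$ and $0<\delta<1/2$, and let $(\log p)^{k+2}\le s\le p^{1/2-\delta}$. There is a family containing a fraction $1-o(1)$ of the sets of size $s$, determined by the law of $X$, with the following property.*

*Let $\mathcal A$ belong to the family, and let (C3) and (C4) hold with $q=1$ and order $k$. Suppose that each $g_h$ has $k+1$ continuous derivatives of at most polynomial growth. Run MTP with $m=r=1$, $d=k$ and $\lambda=\theta\max_j\hat\Delta_{j|\varnothing}$. For every sufficiently small $\theta>0$ there is a constant $C$ such that, if $n\ge Cs^k\log p$, then $\hat{\mathcal A}=\mathcal A$ with probability at least $1-1/p$.*

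For $q=1$, the order $k$ is the generative exponent (Damian et al., 2024) of the sliced response. The sample size therefore agrees, up to logarithms, with the upper and lower bounds that Chen et al. (2025) obtained for normal predictors. For $q>1$ we make no optimality claim, since estimating the indices one after another can lower the exponent (Damian, Lee and Bruna, 2025).

## 5. The stepwise trace pursuit algorithm

We return to the SIR-based stepwise trace pursuit (STP) of Yu et al. (2016), with linear features and ordinary sample moments. Let $\hat T(\mathcal F)$ be the trace of the sample SIR kernel of $X_{\mathcal F}$.

**(a)** *Initialization.* Start with $\mathcal F=\varnothing$.

**(b)** *Addition.* Add the variable that raises $n\hat T$ the most, provided that the gain exceeds $\bar c$.

**(c)** *Deletion.* Delete the variable whose removal lowers $n\hat T$ the least, provided that the loss is below $\underline c$.

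**(d)** Alternate (b) and (c) until $\mathcal F$ no longer changes.

We replace (C4) by a condition that does not restrict the structural dimension.

- **(C5)** The $f_h$ are twice continuously differentiable. For a fixed $L$ and all $a,b\in\mathcal A$, we have $\max_h\|\partial_a\partial_bf_h\|_2\le L/s$ and $\sum_h(E\partial_af_h)^2\ge1/(Ls)$.

The first inequality holds, for example, when $f_h(x)=g_h(\beta^Tx+x^TWx)$ with $\beta_a=O(s^{-1/2})$, $W_{ab}=O(1/s)$, and $g_h'$ and $g_h''$ bounded. The structural dimension of this model can be $s$.

**Theorem 5.1.** *Assume (C1)–(C3) and (C5). Suppose that $s\gg\log^2p$ and $\xi(\mathcal A)\to0$. Take $\underline c=\theta n/s$ and $\bar c=2\theta n/s$, with $0<\theta\le1/(64\tau^3L)$ fixed. There is a constant $C$ such that, if $n\ge Cs\log p$, then STP stops after $O(s)$ steps with probability tending to one, and its output satisfies*

$$|\hat{\mathcal A}\,\triangle\,\mathcal A|/s=O_P\{\xi(\mathcal A)^2+s/n\}=o_P(1).$$

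By Theorem 2.2, the assumption $\xi(\mathcal A)\to0$ holds for almost every active set when $\log^2p\ll s\ll p/\log^3p$.

## 6. Examples

*Example 1: the classical conditions can fail.* Let $X$ consist of independent pairs, each uniform on a centered equilateral triangle with a horizontal side. Conditions (C1) and (C2) hold. Both $E(x_2\mid x_1)$ and $\mathrm{Var}(x_2\mid x_1)$ are nonconstant functions of $|x_1|$, so (1.2) and (1.3) fail in every pair.

*Example 2: the exponent in Theorem 2.1 cannot exceed $1/2$.* Let $(y_1,\ldots,y_{p-1},t)$ have density proportional to $e^{-t}I(\max_i|y_i|\le t)$, and let $X$ be its standardized version. Then $X$ is log-concave and $\Sigma=I_p$. Moreover $x_p=(t-p)/p^{1/2}$, where $t$ is a gamma variable of shape $p$. For any $\mathcal U\subseteq\{1,\ldots,p-1\}$ we have $\max_{i\in\mathcal U}|y_i|=t\{1-O_P(1/|\mathcal U|)\}$. Hence every such set with $|\mathcal U|\gg p^{1/2}$ determines $x_p$ up to $o_P(1)$.

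*Example 3: the range of Theorem 2.2 is sharp up to logarithms.* Take $f=s^{-1}(\sum_{a\in\mathcal A}x_a)^2$, so that $E\nabla f=0$ and $\partial_a\partial_bf=2/s$. For independent centered standard exponential predictors, $E(x_af)=2/s$ for $a\in\mathcal A$. Thus $\xi(\mathcal A)\ge s^{-1/2}$ for every $\mathcal A$.

Next let $X$ be standard normal orthogonally to $(1,\ldots,1)^T$, with an independent centered standard exponential component $V$ in that direction. Then $E(Vf)=2s/p$, so $\xi(\mathcal A)\ge s/p$ for every $\mathcal A$.

*Example 4: sub-Gaussian tails cannot replace log-concavity.* Let $X=(W^T,\chi W^T)^T$, where $W$ is standard normal and $\chi$ is an independent random sign. Then $X$ is sub-Gaussian and $\Sigma=I_p$. Moving every active variable to its counterpart in the other half multiplies the index by $\chi$. Under an even link the two active sets give the same joint law, and no method can distinguish them.

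## 7. Discussions

Conditions (1.2) and (1.3) prescribe the form of the dependence among the predictors. Log-concavity leaves the form free but limits the number of variables that can take part in it. For separated active sets this is enough, because the remaining dependence can be removed by a regression of bounded dimension.

The results have limitations. The exponent $c$ is very small, and its best value, which is at most $1/2$ by Example 2, is unknown. Active sets that form one large connected block are not covered by Theorems 3.1–4.1. Theorem 5.1 allows a vanishing fraction of errors. Finally, the tuning constants depend on unknown features of the regression, as the thresholds in the theory of Yu et al. (2016) do, and we have not studied their choice numerically.

## 8. Appendix: Proofs

We use the following known facts about centered log-concave laws.

**(F1)** Marginals, linear images and products of log-concave laws are log-concave. Under (C1) and (C2), $E\exp(|v^TX|/C)\le2$ for every unit vector $v$ (Lovász and Vempala, 2007).

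**(F2)** Under (C1) and (C2), every locally Lipschitz $\phi$ satisfies $\mathrm{Var}\,\phi(X)\le C_PE\|\nabla\phi\|^2$, with $C_P=C\log p$ (Klartag, 2023).

**(F3)** A log-concave density $\rho$ on $\mathbb R^\ell$ with covariance at least $\alpha I_\ell$ satisfies $\int|\rho(x+y)-\rho(x)|\,dx\le C\ell\alpha^{-1/2}\|y\|$ (Eldan and Klartag, 2008; see also Meckes and Meckes, 2014).

**(F4)** In a fixed dimension $\ell$, a density satisfying (C1) and (C2) is at most $Ce^{-\|x\|/C}$ everywhere, and at least $1/C$ on $[-1/C,1/C]^\ell$ (Lovász and Vempala, 2007; Fresen, 2013).

For $Q\in\mathcal P_{\mathcal S}$, let $|Q|$ be the Euclidean norm of its coefficients. Let $|Q|_j$ be the norm of the coefficients of the monomials that contain $x_j$. Restrict the integrals to the cube in (F4), and note that seminorms with the same kernel on a finite dimensional space are equivalent. For bounded $|\mathcal S|$ and every function $\phi$, this gives

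$$\|Q\|_2\ge|Q|/C,\qquad\|Q-\phi(X_{\mathcal S\setminus j})\|_2\ge|Q|_j/C. \tag{8.1}$$

### 8.1. Proofs of Theorems in Section 2

The first lemma is the duality used by Courtade, Fathi and Pananjady (2019) to construct Stein kernels. Iterated versions appear in Fathi (2021).

**Lemma 1.** *There is a linear map $u\mapsto(w_1[u],\ldots,w_p[u])$ on $L^2$ such that $\sum_b\|w_b[u]\|_2^2\le C_P\mathrm{Var}(u)$ and*

$$\mathrm{Cov}(u,\phi)=\sum_bE(w_b[u]\,\partial_b\phi)$$

*for every locally Lipschitz $\phi$ with square integrable gradient.*

**Proof of Lemma 1.** By (F2), the functional $\nabla\phi\mapsto\mathrm{Cov}(u,\phi)$ is well defined and has norm at most $\{C_P\mathrm{Var}(u)\}^{1/2}$. Take its Riesz representer in the $L^2$ closure of the gradients. $\square$

**Proof of Theorem 2.1.** *Construction of the neighborhoods.* For each nonempty $\mathcal C$ with $|\mathcal C|\le K$, partition $[-p^{2c},p^{2c}]^{\mathcal C}$ into at most $(3p^{10c})^K$ cubes of side at most $p^{-8c}$. Let $u_1,u_2,\ldots$ be the indicators that $X_{\mathcal C}$ falls in these cubes, and put

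$$\iota_{\mathcal C}(b)=\sum_i\|w_b[u_i]\|_2^2 .$$

Since $\sum_i\mathrm{Var}(u_i)\le1$, we have $\sum_b\iota_{\mathcal C}(b)\le C_P$. Let $\eta=p^{-c(5K+7)}$, and say that $b\notin\mathcal C$ is *attached* to $\mathcal C$ if $\iota_{\mathcal C}(b)>\eta^2$. At most $C_P\eta^{-2}\le p^{c(10K+15)}$ indices are attached to any one set.

Let $\mathcal N(j)$ consist of all indices that occur in a sequence $j=j_0,j_1,\ldots,j_l$, with $l\le K$, in which each $j_i$ with $i\ge1$ is attached to $\{j_0,\ldots,j_{i-1}\}$. Then $|\mathcal N(j)|\le(K+1)p^{25cK^2}\le p^\delta$.

*Splitting off one piece.* Suppose that $j\in\mathcal V$, $|\mathcal V|\le2p^c$ and $|\mathcal V\cap\mathcal N(j)|\le K$. We claim that some $\mathcal C$ with $j\in\mathcal C\subseteq\mathcal V\cap\mathcal N(j)$ satisfies

$$d_{TV}(P_{\mathcal V},\,P_{\mathcal C}\otimes P_{\mathcal V\setminus\mathcal C})\le Cp^{-5c/2}. \tag{8.2}$$

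Start with $\mathcal C=\{j\}$, and add attached elements of $\mathcal V$ one at a time for as long as possible. The first $K$ additions would all lie in $\mathcal N(j)$, so the process stops with $|\mathcal C|\le K$. At that point $\iota_{\mathcal C}(b)\le\eta^2$ for all $b\in\mathcal V\setminus\mathcal C$.

Let $\psi:\mathbb R^{\mathcal V}\to[0,1]$ be measurable. Put $\sigma=p^{-4c}$ and $\psi_\sigma(x)=E\psi(x+\sigma N)$, with $N$ standard normal. Then $\|\nabla\psi_\sigma\|\le1/\sigma$. Both laws in (8.2) are log-concave with covariance at least $I/\tau$. By (F3), replacing $\psi$ with $\psi_\sigma$ changes either expectation by at most $C|\mathcal V|^{3/2}\sigma\le Cp^{-5c/2}$.

Next replace $\psi_\sigma$ with $\sum_iu_i\,\psi_\sigma(z_i,x_{\mathcal V\setminus\mathcal C})$, where $z_i$ is the center of the $i$th cube. The gradient bound and Chebyshev's inequality show that this changes either expectation by at most $Cp^{-4c}$. By Lemma 1 and the Cauchy–Schwarz inequality, the two expectations of the new function differ by

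$$\Big|\sum_i\mathrm{Cov}\{u_i,\psi_\sigma(z_i,X_{\mathcal V\setminus\mathcal C})\}\Big|
\le\Big\{\sum_{b\in\mathcal V\setminus\mathcal C}\iota_{\mathcal C}(b)\Big\}^{1/2}\frac{(3p^{10c})^{K/2}}{\sigma}
\le Cp^{c/2}\,\eta\,p^{5cK+4c}=Cp^{-5c/2}.$$

This proves (8.2).

*Conclusion.* For part 2, begin with $\mathcal V=\mathcal S\cup\mathcal A$. Each $a\in\mathcal A_1$ satisfies $\mathcal V\cap\mathcal N(a)\subseteq\mathcal A_1\cup(\mathcal S\setminus\mathcal A)$, a set of size at most $K$. Apply (8.2) to a member of $\mathcal A_1$, remove the resulting piece, and repeat until no member of $\mathcal A_1$ remains. Let $\mathcal C_1$ be the union of these at most $r$ pieces.

Then $P_{\mathcal V}$ is within $Cp^{-5c/2}$ of a law of the form $\nu\otimes P_{\mathcal V\setminus\mathcal C_1}$. Comparing marginals shows that $\nu$ is equally close to $P_{\mathcal C_1}$. Hence (8.2) holds for $\mathcal C_1$, with a larger constant. Continue with $\mathcal A_2,\ldots,\mathcal A_t$, and let $\mathcal C_0$ be what is left. The total error is at most $Csp^{-5c/2}\le p^{-c}$.

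Part 1 follows in the same way, with $\mathcal V=\mathcal S\cup\mathcal U$ and with $\mathcal S$ in the role of $\mathcal A_1$. For part 3, there are at most $p^{1+\delta}$ pairs $(a,b)$ with $b\in\mathcal N(a)\setminus a$. A uniformly random set of size $s$ contains a given pair with probability at most $s^2/p^2$. $\square$

**Proof of Theorem 2.2.** For a unit vector $v$, put $w_a=w_a[v^TX]$ and $w_{ab}=w_b[w_a]$. Taking $\phi=x_a$ in Lemma 1 gives $Ew_a=(\Sigma v)_a$. Two applications of the lemma then give

$$v^T\{E(Xf)-\Sigma E\nabla f\}=\sum_{a\in\mathcal A}\mathrm{Cov}(w_a,\partial_af)=\sum_{a,b\in\mathcal A}E(w_{ab}\,\partial_a\partial_bf).$$

Since $w_{ab}$ is linear in $v$, we can write $\|w_{ab}\|_2^2=v^TV_{ab}v$. The matrices $V_{ab}$ are positive semidefinite, and $\sum_{a,b}V_{ab}\preceq\Lambda I_p$ with $\Lambda=\tau C_P^2$. Therefore

$$s\,\xi(\mathcal A)\le\sup_{\|v\|=1}\sum_{a,b\in\mathcal A}(v^TV_{ab}v)^{1/2}\le(s\Lambda)^{1/2}+\Xi(\mathcal A),$$

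where $\Xi(\mathcal A)$ is the same supremum with the terms $a=b$ omitted.

Let $\mathcal B$ contain each index independently with probability $\pi=s/p$. The function $\Xi$ is increasing, and $|\mathcal B|$ has median $s$. Hence the average of $\Xi(\mathcal A)$ is at most $2E\,\Xi(\mathcal B)$. Averaging over a uniformly random subset $\mathcal I$ of the indices gives

$$E\,\Xi(\mathcal B)\le4\max_{\mathcal I}E\sup_{\|v\|=1}\sum_{a\in\mathcal B_1}\sum_{b\in\mathcal B_2}(v^TV_{ab}v)^{1/2},$$

where $\mathcal B_1=\mathcal B\cap\mathcal I$ and $\mathcal B_2=\mathcal B\setminus\mathcal I$ are independent.

Put $V_a=\sum_{b\in\mathcal B_2}V_{ab}$ and $\lambda_a=\pi\Lambda+\mathrm{tr}(V_a)$. By two uses of the Cauchy–Schwarz inequality, the last supremum is at most

$$|\mathcal B_2|^{1/2}\Big(\sum_{a\in\mathcal B_1}\lambda_a\Big)^{1/2}\lambda_{\max}^{1/2}\Big(\sum_{a\in\mathcal B_1}V_a/\lambda_a\Big).$$

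Given $\mathcal B_2$, the last matrix is a sum of independent matrices between $0$ and $I_p$, and its mean is at most $I_p$. The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) bounds its expected largest eigenvalue by $e-1+\log p$. Also $E|\mathcal B_2|\le s$ and $E\sum_{a\in\mathcal B_1}\lambda_a\le2\pi s\Lambda$. Apply the Cauchy–Schwarz inequality, first given $\mathcal B_2$ and then unconditionally. This yields $E\,\Xi(\mathcal B)\le Cs(\pi\Lambda\log p)^{1/2}$, and the result follows because $\Lambda^{1/2}\le C\log p$. $\square$

### 8.2. Proofs of Theorems in Section 3

**Lemma 2.** *Assume (C1)–(C3) and $|\mathcal F|<K$. Changing each moment in (3.1) by at most $\zeta\le1/C$ changes $\Delta_{j|\mathcal F}$ by at most $C\zeta$. If $n\ge C\log p$, then with probability at least $1-1/p$,*

$$\max_{j,\ |\mathcal F|<K}|\hat\Delta_{j|\mathcal F}-\Delta_{j|\mathcal F}|\le C(\log p/n)^{1/2}.$$

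**Proof of Lemma 2.** Let $V$ be the Gram matrix of the monomials in $\mathcal P_{\mathcal F\cup j}$, and let $\gamma_h$ be the vector of their inner products with $R_h$. Label the monomials without $x_j$ by 1 and the others by 2. Then $\Delta_{j|\mathcal F}$ is the norm of the vector with blocks

$$p_h^{-1/2}(V_{22}-V_{21}V_{11}^{-1}V_{12})^{-1/2}(\gamma_{h2}-V_{21}V_{11}^{-1}\gamma_{h1}).$$

All entries are bounded by (F1), and $V\succeq I/C$ by (8.1). The vector is therefore Lipschitz in the moments on a neighborhood of fixed radius.

There are at most $Cp^K$ moments, each with bounded variance. By the inequalities of Chebyshev and Hoeffding, the median of $b$ block means has error at most $C(b/n)^{1/2}$ with probability at least $1-e^{-b/8}$. A union bound completes the proof. $\square$

**Proof of Theorem 3.1.** Consider a test with $\mathcal S=\mathcal F\cup\mathcal G\cup j$, so that $|\mathcal S|\le K-r$. Let $P^*$ be the product law in part 2 of Theorem 2.1, with the slices generated from the same functions $f_h$. This law satisfies (C1) and (C2), and $X_{\mathcal A}$ has law $P^\circ$ under it. By (F1) and the Cauchy–Schwarz inequality, its moments differ from the true ones by at most $Cp^{-c/2}$. Lemma 2 gives

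$$|\hat\Delta_{j|\mathcal S\setminus j}-\Delta^*_{j|\mathcal S\setminus j}|\le C\{p^{-c/2}+(\log p/n)^{1/2}\} \tag{8.3}$$

for all tests simultaneously. We work under $P^*$ for the rest of the proof.

Let $\mathcal D$ be the union of the groups whose clusters meet $\mathcal S$. The other groups are independent of $(X_{\mathcal S},X_{\mathcal D})$, so $R_h$ may be replaced by $f_{h,\mathcal D}$ in (3.1). Let $Q_h\in\mathcal P_{\mathcal D}$ be within $\epsilon$ of $f_{h,\mathcal D}$. Replacing $f_{h,\mathcal D}$ by $Q_h$ changes each norm in (3.1) by at most $\epsilon$. Since the clusters are independent,

$$\Pi_{\mathcal S}=\Pi_{\mathcal S\cap\mathcal C_0}\otimes\cdots\otimes\Pi_{\mathcal S\cap\mathcal C_t}, \tag{8.4}$$

where $\Pi_\varnothing$ is the expectation.

*Inactive $j$.* Given $\mathcal F$, take the partition for $\mathcal F\cup j$, and suppose that $j\in\mathcal C_i$. Choose $\mathcal G=\mathcal C_i\cap\mathcal A$, so that the same partition serves for $\mathcal S$. For each monomial of $Q_h$, the factor belonging to $\mathcal C_i$ is a monomial in $X_{\mathcal G}$. It is fixed by both $\Pi_{\mathcal S\cap\mathcal C_i}$ and $\Pi_{(\mathcal S\setminus j)\cap\mathcal C_i}$. By (8.4), $(\Pi_{\mathcal S}-\Pi_{\mathcal S\setminus j})Q_h=0$. Hence

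$$\Delta^*_{j|\mathcal S\setminus j}\le(2\tau H)^{1/2}\epsilon. \tag{8.5}$$

*Active $j$.* Let $h$ and $\mathcal D_0$ attain the maximum for $j$ in the definition of $\mu$. Take $\mathcal F=\mathcal D_0\setminus j$, and let $\mathcal G$ be arbitrary. Put $Q'=\Pi_{\mathcal S}Q_h$.

In (8.4), the projections for the clusters that meet $\mathcal D_0$ fix the corresponding factors of $Q_h$. Thus $Q'$ involves only $X_{\mathcal D_0}$ and variables in clusters disjoint from $\mathcal D_0$. Since projections preserve means,

$$Q'':=E^*(Q'\mid X_{\mathcal D_0})=E^*(Q_h\mid X_{\mathcal D_0}).$$

This polynomial is within $\epsilon$ of $f_{h,\mathcal D_0}$, and $|Q''|_j\le C|Q'|_j$. Using (8.1) in the last step, we obtain

$$\mu-\epsilon\le\|Q''-E^*(Q''\mid X_{\mathcal D_0\setminus j})\|_2\le C|Q''|_j\le C|Q'|_j\le C\|Q'-\Pi_{\mathcal S\setminus j}Q'\|_2 .$$

It follows that $\Delta^*_{j|\mathcal S\setminus j}\ge\mu/C-C\epsilon$ for every $\mathcal G$. Together with (8.3) and (8.5), this proves the theorem. $\square$

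**Lemma 3.** *Let the pair $(x,y)$ satisfy (C1) and (C2). For each $\alpha>0$ there is $C_\alpha\ge1$ such that*

$$\mathrm{Var}\,\psi(x)\le\alpha+C_\alpha\|\psi(x)-\phi(y)\|_2^2$$

*for all measurable $\psi:\mathbb R\to[0,1]$ and $\phi:\mathbb R\to\mathbb R$.*

**Proof of Lemma 3.** Let $\rho$ be the density. By (F4), for small $\zeta$ depending on $\alpha$, the convex set $\Omega=\{\rho\ge\zeta\}$ has probability at least $1-\alpha/2$. It has bounded diameter and contains a fixed square about the origin. For small $\zeta'$, the set $(1-\zeta')\Omega$ has probability at least $1-\alpha$. By convexity, each of its points is the center of a square of side $\zeta'/C$ contained in $\Omega$.

Let $I$ be the projection of $(1-\zeta')\Omega$ on the first axis. Let $J$ be an interval of length $\zeta'/C$ centered in $I$, and let $\bar\psi_J$ be the average of $\psi$ on $J$. Integration over a square above $J$ gives $\int_J(\psi-\bar\psi_J)^2\le C_\alpha\|\psi-\phi\|_2^2$.

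Cover $I$ by boundedly many such intervals, with consecutive ones overlapping in at least half their length. Consecutive averages then differ by at most $C_\alpha\|\psi-\phi\|_2$. Hence the same bound holds on $I$ with a single constant $\bar\psi\in[0,1]$. The lemma follows because $x$ has a bounded density and $P(x\notin I)\le\alpha$. $\square$

**Proof of Theorem 3.2.** By (F4), the density of $P^\circ$ is at most $C\prod_ae^{-|x_a|/C}$. Polynomials are dense in $L^2$ for this weight, and conditional expectation under $P^\circ$ does not raise their degree. Hence $\epsilon\to0$ as $d\to\infty$, uniformly over the law of $X$. The constant in (8.5) does not depend on $d$. It remains to find a lower bound for active $j$ that does not depend on $d$ either.

Keep the notation of the active case above, and let $\mathcal G_1$ be the part of $\mathcal G$ in the cluster of $j$. Take the conditional expectation of $Q'-\Pi_{\mathcal S\setminus j}Q'$ given $X_{\mathcal D_0\cup\mathcal G_1}$. By the independence of the clusters, the result is $Q''-\phi$, where $\phi$ depends only on $X_{\mathcal D_0\setminus j}$ and $X_{\mathcal G_1}$. Thus

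$$\|Q'-\Pi_{\mathcal S\setminus j}Q'\|_2\ge\|f_{h,\mathcal D_0}-\phi\|_2-\epsilon .$$

Since $r=1$, the vector $X_{\mathcal D_0\setminus j}$ is independent of $(x_j,X_{\mathcal G_1})$. Apply Lemma 3 conditionally on this vector, with $\alpha=\mu_0^2/2$, and average. This gives $\|f_{h,\mathcal D_0}-\phi\|_2\ge\omega$, where $\omega=\mu_0(2C_\alpha)^{-1/2}$. The same bound is immediate when $\mathcal G_1$ is empty.

Hence $\Delta^*_{j|\mathcal S\setminus j}\ge\omega-2\epsilon$. Take $\lambda=\omega/2$, then $d$ large, and finally $n/\log p$ large in (8.3). $\square$

### 8.3. Proofs of Theorems in Section 4

**Proof of Theorem 4.1.** Since $p^{-c/2}\le s^{-(k+1)/2}$, Theorem 3.1 reduces the claim to

$$\epsilon\le Cs^{-(k+1)/2},\qquad\mu\ge s^{-k/2}/C. \tag{8.6}$$

Under $P^\circ$, the index $Z=B^TX_{\mathcal A}$ is a sum of at most $s$ independent group contributions, each with third absolute moment $O(s^{-3/2})$. Its covariance is $I_q+o(1)$ by Theorem 2.1 and (F1). For a union $\mathcal D$ of at most $K$ groups, put $Z'=Z-B_{\mathcal D}^TX_{\mathcal D}$. Then

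$$f_{h,\mathcal D}(x)=g_{h,\mathcal D}(B_{\mathcal D}^Tx),\qquad g_{h,\mathcal D}(z)=E^\circ g_h(z+Z').$$

Divide the groups outside $\mathcal D$ into $k+2$ classes whose sums each have covariance $I_q/(k+2)+o(1)$. Such a division exists, because a random assignment has mean squared error $O(1/s)$ about its mean. By (F1) and (F3), each class sum has a density whose first derivatives are measures of total variation at most $C$. Place one derivative on each factor of the convolution. This shows that $g_{h,\mathcal D}$ has bounded weak derivatives up to order $k+2$, and hence bounded continuous derivatives up to order $k+1$.

Let $Q_{h,\mathcal D}$ be the Taylor polynomial of $f_{h,\mathcal D}$ of degree $k$ at the origin. Then $\|f_{h,\mathcal D}-Q_{h,\mathcal D}\|_2\le Cs^{-(k+1)/2}$, which is the first half of (8.6).

By Lyapunov's theorem, $Z'$ converges in distribution to $N$ along any sequence of admissible models and sets $\mathcal D$. By (F3), Gaussian smoothing of $g_h$ at scale $\sigma$ changes $g_{h,\mathcal D}$ and $\bar g_h$ by at most $C\sigma$. The smoothed function is bounded and Lipschitz, so $g_{h,\mathcal D}\to\bar g_h$ uniformly. Since the derivatives of order $k+1$ are bounded, those of order at most $k$ converge as well.

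Fix $a\in\mathcal A$. As $B^TB\succeq I_q/\tau$, every unit vector has inner product at least $(\tau s)^{-1/2}$ in absolute value with some row of $B$. Starting from $a_1=a$, we can therefore choose $a_2,\ldots,a_q$ so that the vectors $e_i=s^{1/2}b_{a_i}$ have determinant at least $L^{-1}\tau^{-(q-1)/2}$ in absolute value. Their norms are at most $L$.

By the definition of $k$ and compactness of the unit sphere, there are $h$, $l\le k$ and $i_2,\ldots,i_l$ such that

$$|\partial_{e_1}\partial_{e_{i_2}}\cdots\partial_{e_{i_l}}\bar g_h(0)|\ge1/C .$$

Let $\mathcal D$ be the union of the groups of $a_1,a_{i_2},\ldots,a_{i_l}$. There are at most $\min(k,q)\le m$ of them. The corresponding Taylor coefficient shows that $|Q_{h,\mathcal D}|_a\ge s^{-l/2}/C$. Now (8.1) and the Taylor remainder bound give the second half of (8.6). $\square$

**Proof of Theorem 4.2.** *An exact expansion.* Let $u$ be a monomial in at most two variables, of degree at most $k$ in each. For sequences $\mathbf a$ of indices, define $w_\varnothing=u$ and $w_{\mathbf ab}=w_b[w_{\mathbf a}]$. Let $\phi(X_{\mathcal A})$ have $k+1$ continuous derivatives of polynomial growth. Repeated use of Lemma 1 gives

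$$E(u\phi)=\sum_{l=0}^k\sum_{\mathbf a\in\mathcal A^l}E(w_{\mathbf a})E(\partial_{\mathbf a}\phi)+\sum_{\mathbf a\in\mathcal A^{k+1}}E(w_{\mathbf a}\partial_{\mathbf a}\phi). \tag{8.7}$$

Put $\iota(\mathbf a,b)=\|w_{\mathbf ab}\|_2/\|w_{\mathbf a}\|_2$, with $0/0=0$, so that $\sum_b\iota(\mathbf a,b)^2\le C_P$. Let $\eta=p^{-\delta/(8k+8)}$. Call the step from $\mathbf a$ to $\mathbf ab$ *heavy* if $\iota(\mathbf a,b)>\eta$, and *light* otherwise. Let $\mathcal H(u)$ be the set of indices that occur in sequences of length at most $k+1$ with only heavy steps. Then $|\mathcal H(u)|\le(k+1)(C_P/\eta^2)^{k+1}\le p^{\delta/3}$.

Let $\mathcal R_1(j)$ be the union of $\{j\}$ and the sets $\mathcal H(x_j^i)$, $i\le k$. Let $\mathcal R_2(j)$ be the union of $\mathcal R_1(j)$ and the sets $\mathcal H(u)$, over monomials $u\in\mathcal P_{\{j,l\}}$ with $l\in\mathcal R_1(j)$. Then $|\mathcal R_2(j)|\le Cp^{2\delta/3}$.

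*The family of active sets.* A uniformly random $\mathcal A$ has the following three properties with probability $1-o(1)$.

(i) No $\mathcal R_2(j)$ contains two active indices. The failure probability is at most $Cp\cdot p^{4\delta/3}s^2/p^2\le Cp^{-2\delta/3}$.

(ii) For all $u$ and all $\mathbf a$ of length at most $k$, the sum of $\iota(\mathbf a,b)$ over $b\in\mathcal A$ is at most $C_P^{1/2}\log^2p$, and the sum over the light steps alone is at most $\eta\log^2p$. To see this, note that both sums have mean at most $s(C_P/p)^{1/2}\le\eta$. A sum of terms in $[0,1]$ with mean at most one has exponential moment at most $e^{e-1}$, also under sampling without replacement (Hoeffding, 1963). Markov's inequality and a union bound over $Cp^{k+2}$ choices give the claim.

(iii) $\xi(\mathcal A)=o(1)$, by Theorem 2.2.

These properties define the family. By (ii), for each $l\le k+1$,

$$\sum\big\{\|w_{\mathbf a}\|_2:\ \mathbf a\in\mathcal A^l\text{ has a light step}\big\}\le C\eta(\log p)^{3(k+1)}=o(1). \tag{8.8}$$

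*Reduction to one active variable.* Write $Z=B^TX_{\mathcal A}$. By (2.1) and (iii), $E\{Z\phi(Z)\}-E\phi'(Z)\to0$ for $\phi(z)=e^{itz}$, locally uniformly in $t$. Thus the characteristic function $\varphi$ of $Z$ satisfies $\varphi'(t)+t\varphi(t)\to0$, and $Z$ converges in distribution to $N$. By (F1), $Eg_h^{(k)}(Z)\to\bar g_h^{(k)}(0)$, which is nonzero for some $h$. Hence

$$\sigma:=\max_{h,\ 1\le l\le k}s^{-l/2}|Eg_h^{(l)}(Z)|\ge s^{-k/2}/C .$$

For $a\in\mathcal A$, let $Q_{a,h}(x_a)$ be the polynomial of degree at most $k$ with $EQ_{a,h}^{(l)}(x_a)=E\partial_a^lf_h$ for $0\le l\le k$. These equations form a triangular system with bounded entries and diagonal entries $l!$. By (C4), $\sigma/C\le\max_h|Q_{a,h}|_a\le C\sigma$.

Suppose that $\mathcal H(u)\cap\mathcal A\subseteq\{a\}$, and apply (8.7) to $\phi=f_h-Q_{a,h}$. The empty sequence and the sequences $(a,\ldots,a)$ of length at most $k$ contribute nothing. Every sequence not of this form has a light step, so these contribute $o(\sigma)$ by (8.8). The sequence $(a,\ldots,a)$ of length $k+1$ contributes at most $C(C_P/s)^{(k+1)/2}$, which is $o(\sigma)$ because $s\ge(\log p)^{k+2}$. Therefore

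$$E\{u(f_h-Q_{a,h})\}=o(\sigma). \tag{8.9}$$

The same expansion gives $\mathrm{Cov}(u,f_h)=o(\sigma)$ if $\mathcal H(u)\cap\mathcal A=\varnothing$, and $\mathrm{Cov}(u,Q_{a,h})=o(\sigma)$ if $a\notin\mathcal H(u)$. All these estimates are uniform. By (i) and (8.9), $\mathrm{Cov}(x_j^i,f_h)=O(\sigma)$ for all $j$ and $i\le k$. Hence $\max_j\Delta_{j|\varnothing}\le C\sigma$.

*Inactive $j$.* If $\mathcal R_1(j)\cap\mathcal A=\varnothing$, then $\Delta_{j|\varnothing}=o(\sigma)$. Otherwise $\mathcal R_1(j)$ contains one active index $a$. By (i), relation (8.9) holds for every monomial in $\mathcal P_{\{j,a\}}$. Since $Q_{a,h}\in\mathcal P_{\{a\}}$, we get $\Delta_{j|\{a\}}=o(\sigma)$.

*Active $a$.* Choose $h$ such that $Q=Q_{a,h}$ has $|Q|_a\ge\sigma/C$. For $l\ne a$, put $e=Q-\Pi_{\{l\}}Q$. By (8.1), $\sigma/C\le\|e\|_2\le C\sigma$. Moreover $e$ is a combination of centered powers of $x_a$ and $x_l$, with coefficients $O(\sigma)$.

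We claim that $E\{e(f_h-Q)\}=o(\sigma^2)$. Relation (8.9) handles the powers of $x_a$. It also handles those of $x_l$ when $a\in\mathcal R_1(l)$. When $a\notin\mathcal R_1(l)$, the coefficients of the powers of $x_l$ are $o(\sigma)$, while their covariances with $f_h-Q$ are $O(\sigma)$. This proves the claim.

Since $e$ lies in $\mathcal P_{\{a,l\}}$ and is orthogonal to $\mathcal P_{\{l\}}$,

$$\Delta_{a|\{l\}}\ge E(ef_h)/\|e\|_2=\|e\|_2+o(\sigma)\ge\sigma/C .$$

The same argument with $e=Q-EQ$ gives $\Delta_{a|\varnothing}\ge\sigma/C$. Finally, by Lemma 2, the sampling error is an arbitrarily small multiple of $\theta\sigma$ when $n/(s^k\log p)$ is large enough. The threshold then separates the active from the inactive variables. $\square$

### 8.4. Proof of the Theorem in Section 5

**Proof of Theorem 5.1.** The deterministic part follows the forward–backward analysis of Zhang (2011).

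Let $\Gamma$ and $\Theta$ be the $p\times H$ matrices with columns $E(XR_h)$ and $E\nabla f_h$. By (2.1) and (C5), $\|\Gamma-\Sigma\Theta\|\le C\xi(\mathcal A)$. Since $\|\Gamma\|\le C$, we also have $\|\Theta\|\le C$. Let $\hat\Gamma$ and $\hat\Sigma$ be the sample covariances, and put

$$W=(\hat\Gamma-\hat\Sigma\Theta)-(\Gamma-\Sigma\Theta).$$

Each entry of $W$ is the error of a sample covariance between two sub-exponential variables. Hence the rows indexed by $\mathcal A$ satisfy $E\|W_{\mathcal A}\|^2\le Cs/n$.

A centered sum of $n$ independent products of this kind exceeds $C\{(nt)^{1/2}+t^2\}$ in absolute value with probability at most $2e^{-t}$ (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1). Since $n\ge\log^3p$, with probability tending to one all entries of $W$ and of the sample mean are $O\{(\log p/n)^{1/2}\}$. On the same event we may assume that $\hat\Sigma_{jj}\le2\tau$ and $\hat p_h\ge1/(2\tau)$.

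We also use the following result of Oliveira (2016). Suppose that the $L^4$ and $L^2$ norms of the linear forms of an $\ell$-dimensional vector are comparable, and that $n\ge C(\ell+t)$. Then the sample second moment matrix is at least $3/4$ of its mean, with probability at least $1-2e^{-t}$. By (F1), a union bound and the bound on the sample mean, we may therefore assume that

$$\lambda_{\min}(\hat\Sigma_{\mathcal U})\ge1/(2\tau)\quad\text{whenever }|\mathcal U|\le(H/\theta+2)s. \tag{8.10}$$

Each change of the working set raises $\hat T(\mathcal F)-3\theta|\mathcal F|/(2s)$ by at least $\theta/(2s)$. This quantity starts at zero, and $\hat T\le H-1$. Hence there are at most $2Hs/\theta$ changes, and $|\mathcal F|\le Hs/\theta$ throughout.

Let $\mathcal F$ be the final set, and put $\mathcal U=\mathcal F\cup\mathcal A$, $k_1=|\mathcal A\setminus\mathcal F|$ and $k_2=|\mathcal F\setminus\mathcal A|$. Let $D=\mathrm{diag}(\hat p_h^{-1/2})$. Let $\hat\Theta$ equal $\hat\Sigma_{\mathcal F}^{-1}\hat\Gamma_{\mathcal F}$ on $\mathcal F$ and zero elsewhere.

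The gain in $\hat T$ from adding $j$ is the squared norm of row $j$ of $(\hat\Gamma-\hat\Sigma\hat\Theta)D$, divided by a residual variance that is at most $2\tau$. Since no addition is possible, these rows have squared norm at most $4\tau\theta/s$. They vanish on $\mathcal F$. By (8.10),

$$\|(\hat\Theta-\Theta)D\|^2\le8\tau^2\big\{\|(\hat\Gamma-\hat\Sigma\Theta)_{\mathcal U}D\|^2+4\tau\theta k_1/s\big\}.$$

The loss from deleting $j\in\mathcal F$ is at most $2\tau$ times the squared norm of row $j$ of $\hat\Theta D$. Since no deletion is possible, (C5) gives

$$\|(\hat\Theta-\Theta)D\|^2\ge k_1/(Ls)+k_2\theta/(2\tau s).$$

Combining the two bounds, and using $32\tau^3\theta\le1/(2L)$, we obtain

$$\frac{k_1}{2Ls}+\frac{k_2\theta}{2\tau s}\le C\Big\{\xi(\mathcal A)^2+\|W_{\mathcal A}\|^2+\frac{k_2\log p}{n}\Big\}.$$

When $n/(s\log p)$ is large enough, the last term is absorbed by the left side. This completes the proof. $\square$
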